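# GRAFT: The Price of Permanent Splits in Online Class-Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming decision tree of the Hoeffding type never revises a split. In class-incremental learning, it therefore commits to a partition before most classes have appeared. We determine what this commitment costs. Suppose that $K$ classes in $\mathbb R^d$ can be classified perfectly by a tree with $K$ leaves, and that they arrive in $b$ tasks. For fixed $d$ and $b$, the best learner with permanent splits needs $K^{E(d,b)}$ leaves in the worst case, up to logarithmic factors. The exponent is explicit: it equals $1$ for one task, $2-1/d$ for two tasks, and $(d+1)/2$ once $b\ge d$. For $d\le b\le K$ we obtain the exact order $\Theta_d\big(K(Kb)^{(d-1)/2}\big)$, which reaches $\Theta_d(K^d)$ when classes arrive one at a time. The lower bounds hold for every split criterion and inheritance rule, even with randomisation, unlimited replay and a small constant error. The upper bounds are attained by GRAFT, a family of deterministic learners that retain only a bounding box of each class. If the class order is random, a grace period counted in classes reduces the size to $O(K^{1+\eta})$ for any $\eta>0$.

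## 1 Introduction

Streaming decision trees are attractive for continual learning because they absorb a new class by growing locally. The existing splits stay where they are. Pham et al. [1] recently identified two reasons why such trees nevertheless fail in online class-incremental learning (Online CIL): split tests are miscalibrated as classes accumulate, and new leaves start without statistics. Their method, MIST, addresses both. Its memory still grows with the number of leaves and the number of classes per leaf, and neither is controlled. This leaves a basic question open. With perfect statistics and perfect inheritance, can a tree that never revises its splits stay small as classes accumulate?

**The root cause: good splits in the wrong order.** Consider two tasks in the plane. The first scatters $K/2$ small classes evenly over a square. A tree that separates them has cells of area $O(1/K)$, so a typical horizontal or vertical line crosses $\Omega(\sqrt K)$ cells. The second task places $K/2$ thin parallel stripes along such a line. Every crossed cell must now be split about $K/2$ times, which gives $\Omega(K^{3/2})$ leaves. A tree that had cut out the bundle of stripes first would need only $K$. No estimation error is involved, so no confidence radius can prevent this.

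**A natural remedy and its cost.** One can build a good tree after every task and copy it under every existing leaf. Sizes then multiply, and $b$ tasks can cost about $K^b$ leaves. Two ideas improve on this. First, there are partitions whose resolutions *add* when they are overlaid. Second, the classes seen so far identify a set of features, at least one of which can be split almost without harm to any future class. Balancing these ideas gives the optimal exponent.

**Contributions.** We allow each leaf to model up to $L$ classes, as a Naive Bayes leaf does, and write $n=K/L$.

- **The exact exponent for every dimension and number of tasks.** The optimal size is $n^{E(d,b)}$ up to logarithmic factors (Theorem 5.1).
- **A tight law for long task sequences.** For $b\ge d$ and error $\varepsilon$, the optimal size is $\Theta_d\big(n\,(n\min\{b,n,1/\varepsilon\})^{(d-1)/2}\big)$ (Theorem 5.2).
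- **Near-linear size under random class order.** A constant leaf capacity suffices for $O(K^{1+\eta})$ leaves (Theorem 5.4).
- **A consequence for stationary streams.** With arbitrary class frequencies, any distribution-free learning rate forces $\Omega_d(n^d)$ leaves, even on i.i.d. data (Corollary 5.5).

## 2 Related Work

**Streaming trees with permanent splits.** VFDT [2] commits to a split once a concentration test passes. Korycki and Krawczyk [3] and MIST [1] adapt streaming trees to class arrival by passing information from parents to children. Existing guarantees concern the reliability of split decisions [1, 2], consistency [4], or the memory needed to find one split [5]. We know of no earlier bound on the size that *every* permanent-split learner needs.

**Trees that revise their structure.** ID5R [6], EFDT [7] and fully dynamic trees [8] replace splits that have become inferior. Mondrian trees [9] insert splits above existing ones. Our lower bounds show that some such ability is necessary for near-optimal size under arbitrary class order.

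**Space partitions.** A tree that separates disjoint boxes is a binary space partition. These have been studied when all boxes are known in advance [10, 11]. Paterson and Yao [12] also build partitions by inserting objects in random order. Our instances always admit a partition of linear size, so the growth we measure comes entirely from arrival. The model of one leaf per label also appears in query learning [13].

**Techniques we build on.** Our scaffolds are a variant of the partition of Overmars and Yap [14], which Lau and Ritossa [15] maintain under insertions for range queries. Weighted median cuts follow Chan [16]. The random-order analysis uses Clarkson's sampling argument [17]. The lower bound uses Halton points [18], and one phase of it is the classical $n^{1-1/d}$ crossing bound for $k$-d-like partitions [19]. The new steps are to compound this bound across tasks, and to hedge against unseen classes at a matching cost.

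## 3 Preliminaries and Problem Setting

### 3.1 Online CIL with Permanent Splits

A *box* is a product of half-open intervals $[u,v)$, possibly unbounded. Splits have the form $x_j<v$, so every node of a tree is a box, called its *cell*.

A class $y$ is a distribution $P_y$ together with a box $B_y$ such that $P_y(B_y)=1$. An *instance* is a sequence of at most $b$ tasks containing at most $K$ classes in total. It is *tree-separable* if some decision tree has exactly one leaf per class, with $B_y$ inside the leaf of $y$. In particular, the boxes are disjoint.

The learner knows $K$, $b$, a leaf capacity $L\le K$ and a target error $\varepsilon$. It receives the classes one task at a time. After each task it may split leaves, but it may not remove or move a split. It then assigns each leaf a list of at most $L$ labels, and these lists may change freely.

The *error on class $y$* is the probability that $X\sim P_y$ reaches a leaf whose list omits $y$. For $L=1$ this is the usual classification error. For larger $L$ it is a lower bound on the error of any leaf predictor that models at most $L$ classes.

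A possibly randomised learner is *$\varepsilon$-accurate* if, after every task of every tree-separable instance, its expected mean error over the classes seen so far is at most $\varepsilon$. We study

$$
N_d(K,L,b,\varepsilon)=\inf_{\varepsilon\text{-accurate learners}}\ \ \sup_{\text{tree-separable instances}}\ \mathbb E[\text{final number of leaves}].
$$

The instance is fixed in advance and does not react to the learner. If splits could be revised, $K$ leaves would always suffice. Throughout, $n=K/L$.

Our lower bounds give the learner every $P_y$ in full. Our algorithms use only the boxes. They can also be run on the bounding box of $m$ samples per class, reading $<$ as $\le$ at sample maxima. By exchangeability, this adds at most $2d/(m+1)$ to the expected error.

### 3.2 Active Coordinates

Let a box $B$ meet a cell $C$. Write $e_j(B,C)\in\{0,1,2\}$ for the number of endpoints of the interval $B_j$ in the interior of $C_j$. Coordinate $j$ is *active* for $B$ in $C$ if $e_j(B,C)>0$. If it is not active, then $B_j\supseteq C_j$. Shrinking a cell never activates a coordinate.

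**Lemma 3.1 (Common Direction).** *If at least two boxes of a tree-separable instance meet a cell $C$, then some coordinate is active in $C$ for every box of the instance that meets $C$.*

The lemma covers boxes that have not yet arrived, which is how the learner will use it.

## 4 The GRAFT Framework

To *graft* a tree is to copy it under every current leaf and discard empty cells. This only adds splits. GRAFT has three variants: GRAFT-F for few tasks, GRAFT-M for many tasks, and GRAFT-R for random class order.

### 4.1 Nested Scaffolds

A *scaffold of width $g$* cuts the first coordinate at no more than $g$ points. Within each resulting interval it cuts the second coordinate at no more than $g$ points, and so on through all $d$ coordinates in order. A scaffold is a decision tree. It has at most $(g+1)^d$ cells, and a hyperplane $x_j=v$ meets at most $(g+1)^{d-1}$ of them.

**Lemma 4.1 (Scaffolds).**

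*(i) The common refinement of scaffolds of widths $g_1,\dots,g_t$ is a scaffold of width $g_1+\dots+g_t$.*

*(ii) For any $N$ boxes and any real $r\ge1$, there is a scaffold of width $2^dr$ with the following property. In every cell and for every $S\subseteq[d]$, at most $N/r^{|S|}$ boxes are active in all coordinates of $S$.*

We call the partition in (ii) an *$r$-scaffold* for the boxes.

### 4.2 Hedged Median Rounds: GRAFT-F

Let $\lambda=3+\log_2n$ and $\Lambda=(1+2\lambda)^d$. Define the weight

$$
w(B,C)=\prod_{j=1}^d\big(1+\lambda\,e_j(B,C)\big)\in[1,\Lambda]
$$

if $B$ meets $C$, and $w(B,C)=0$ otherwise. Given multipliers $z_B>0$ for the seen boxes, put $W(C)=\sum_{B\text{ seen}}z_B\,w(B,C)$.

Suppose that $j$ is active for all seen boxes meeting $C$. Give each endpoint of $B_j$ interior to $C_j$ the mass $z_Bw(B,C)/(1+\lambda e_j(B,C))$. A *median cut* in coordinate $j$ splits $C$ at an endpoint that has at most half of the total mass strictly on each side.

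**Lemma 4.2 (Weights).**

*(i) If $C'\subseteq C$, then $w(B,C')\le w(B,C)$.*

*(ii) If $C$ is split into $C',C''$ in a coordinate active for $B$, then $w(B,C')+w(B,C'')\le(1+1/\lambda)\,w(B,C)$.*

*(iii) Each child $C'$ of a median cut satisfies $W(C')\le\rho\,W(C)$, where $\rho=\frac12(1+1/\lambda)$.*

> **Algorithm 1: GRAFT-F**, with parameter $\beta\in[0,1]$ and $r=n^\beta$. After each task:
>
> 1. Graft an $r$-scaffold for all seen boxes.
> 2. Consider each cell $Q$ of the common refinement of the scaffolds grafted so far. Inside $Q$, use the multipliers $z_B=r^{a(B)}$, where $a(B)$ is the number of coordinates active for $B$ in $Q$.
> 3. While some leaf $C$ meets more than $L$ seen boxes, perform a *round* in $C$. Let $S$ be the set of coordinates active for all these boxes. For each $j\in S$ in turn, apply a median cut in $j$ to every current piece of $C$ that meets a seen box.
> 4. List in each leaf the seen classes whose boxes meet it.

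By Lemma 3.1, the set $S$ contains a coordinate that is also active for all future boxes meeting $C$. The learner cannot tell which one it is, so it uses each coordinate of $S$ once.

### 4.3 Slab Cuts: GRAFT-M

A box meeting a cell $Q$ is a *slab of $Q$* if exactly one coordinate, its *direction*, is active. Slabs with different directions would intersect. Hence all slabs of $Q$ share one direction and are linearly ordered along it.

GRAFT-M holds arriving classes in a buffer. If, after a task, the buffer has more than $\max\{L/4,\ \varepsilon\cdot\#\text{seen}\}$ classes, they are processed as one *batch*. *Epoch $e$* consists of the batches processed while the number of seen classes lies in $[2^e,2^{e+1})$. The first batch of an epoch is taken to include all seen classes.

> **Algorithm 2: GRAFT-M**, on the $t$-th batch of an epoch:
>
> 1. Let $2^i$ be the largest power of two dividing $t$. Batches $t-2^i+1,\dots,t$ form a *block of level $i$*. If the block has $N$ boxes, graft an $r$-scaffold for them with $r=1+4d\,2^{i/4}\sqrt{N/L}$.
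> 2. Consider each cell $Q$ of the common refinement of the scaffolds grafted so far. While a leaf in $Q$ meets more than $\lceil L/2\rceil$ processed slabs of $Q$, split it at a slab endpoint, dividing these slabs as evenly as possible.

Each leaf lists the processed classes whose boxes meet it. It also lists the buffered classes whenever there are at most $L/4$ of them.

### 4.4 A Grace Period Counted in Classes: GRAFT-R

GRAFT-R inserts classes one at a time and lists in each leaf the seen classes whose boxes meet it. When a list reaches $L+1$ classes, the leaf is *expanded* into a tree with $L+1$ leaves, one for each of these boxes.

To build that tree, repeatedly split at a box endpoint so that no box is crossed and both sides contain a box. Such a split always exists, because every subfamily of a tree-separable family is tree-separable.

## 5 Theoretical Analysis

All results are proved in full in Appendix A.

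### 5.1 The Exact Exponent for a Fixed Number of Tasks

Let $\varphi(c)=c/(c+1)$ and define

$$
E(d,b)=1+\max\Big\{\sum_{t=1}^{b-1}\varphi(c_t)\ :\ c_t\in\mathbb Z_{\ge0},\ \sum_{t=1}^{b-1}c_t\le d-1\Big\}.
$$

The maximum is attained by dividing $d-1$ as evenly as possible.

**Theorem 5.1 (Exact Exponent).** *For every $d$ there is $\varepsilon_d>0$ such that, for all $b\ge1$, $0\le\varepsilon\le\varepsilon_d$ and $n\ge2$,*

$$
\Omega_d\big(n^{E(d,b)}\big)\ \le\ N_d(K,L,b,\varepsilon)\ \le\ O_{d,b}\big(n^{E(d,b)}(\log n)^{db+1}\big).
$$

*GRAFT-F attains the upper bound with zero error.*

| $E(d,b)$ | $b=1$ | $b=2$ | $b=3$ | $b=4$ | $b=5$ | $b\ge d$ |
|---|---|---|---|---|---|---|
| $d=2$ | 1 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 |
| $d=3$ | 1 | 5/3 | 2 | 2 | 2 | 2 |
| $d=4$ | 1 | 7/4 | 13/6 | 5/2 | 5/2 | 5/2 |
| $d=16$ | 1 | 31/16 | 199/72 | 7/2 | 83/20 | 17/2 |

*Proof sketch.* For the lower bound, task $t$ scatters its classes over $c_t+1$ coordinates. Later tasks hide in a thin random slab in one of them. The splits in the other $c_t$ coordinates are now useless, and they multiply the cost of later tasks by $n^{\varphi(c_t)}$.

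For the upper bound, all scaffolds together cost a factor $n^{(d-1)\beta}$. Given the scaffolds, the rounds of one task fragment a future class by a factor of about $n^{\max_c(\varphi(c)-\beta c)}$ at most. Minimising over $\beta$ is the Lagrangian dual of the problem that defines $E(d,b)$. ∎

### 5.2 A Tight Law for Many Tasks

**Theorem 5.2 (Many Tasks).** *Let $b\ge d$ and $0\le\varepsilon\le\varepsilon_d$, and put $b^*=\min\{b,\,n,\,1/\varepsilon\}$. Then*

$$
N_d(K,L,b,\varepsilon)=\Theta_d\Big(n\,(n\,b^*)^{(d-1)/2}\Big).
$$

*GRAFT-M attains the upper bound on every sequence of disjoint boxes, whether or not it is tree-separable.*

*Proof sketch.* The lower bound spends about $b^*/d$ tasks on each coordinate, at nested scales. Each task leaves about $\sqrt{n/b^*}$ useless splits along that coordinate, for a total of about $\sqrt{nb^*}$.

The scaffolds of GRAFT-M have total width $O_d(\sqrt{nb^*})$. Within a scaffold cell all slab cuts are parallel, so they never multiply one another. ∎

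**Remark 5.3.** With one class per task and no error, the optimal size is $\Theta_d(n^d)$, the order of a full grid. The hard classes are product distributions, so the Naive Bayes assumption of [1] holds exactly, and the learner knows them exactly. Better calibration and better inheritance therefore cannot remove the blow-up. It can be reduced by raising $L$, and at $L=K$ the tree is just a global classifier in a single leaf.

### 5.3 Random Class Order and Stationary Streams

**Theorem 5.4 (Random Order).** *For every $\eta>0$ there is $L_0$, polynomial in $d$ for fixed $\eta$, with the following property. If $L\ge L_0$ and the classes of a tree-separable instance arrive in uniformly random order, then GRAFT-R has zero error after every class, and its expected number of leaves is at most $1+2K^{1+\eta}$.*

Benchmarks that shuffle the class order can therefore miss the growth in Theorems 5.1 and 5.2. Shuffling the *samples* gives no such protection when class frequencies are unequal.

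**Corollary 5.5 (Stationary Streams).** *Fix $d,K,L$ and any function $\xi(T)\to0$. Consider a permanent-split learner of leaf capacity $L$ that reads i.i.d. labelled samples. Suppose its expected error after $T$ samples is at most $\xi(T)$ on every mixture of at most $K$ tree-separable classes. Then on some such mixture its expected number of leaves reaches $\Omega_d(n^d)$.*

The mixture in the proof is extremely imbalanced, so that its rare classes act as later tasks.

## 6 Conclusion

Permanent splits have a cost that is independent of statistical error. On problems that $K$ leaves solve perfectly, the optimal size passes through the exponents $E(d,b)$ as tasks are added, and ends at the size of a full grid. GRAFT matches these rates, and random class order almost removes the cost.

Several limitations remain. Theorem 5.1 has a polylogarithmic gap when $b<d$. The constants in Theorems 5.1 and 5.2, including $\varepsilon_d$, deteriorate quickly with $d$. The upper bounds assume classes with disjoint boxes, and we report no experiments. It would be useful to know how few revisions suffice to restore near-linear size under arbitrary order.

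## Appendix A: Mathematical Proofs

### A.1 Proofs of the Supporting Lemmas

**Lemma 3.1.** In a separating tree, take the lowest common ancestor of the leaves whose boxes meet $C$. Let its split be $x_j<v$. Boxes on both sides meet $C$, so $v$ is interior to $C_j$. A box on the left that meets $C$ has its upper $j$-endpoint in $(\inf C_j,v]$. A box on the right that meets $C$ has its lower $j$-endpoint in $[v,\sup C_j)$. So $j$ is active for all of them. ∎

**Lemma 4.1.** For (i), take the union of the cuts in the first coordinate. Each resulting interval lies in one first-level interval of every scaffold. Within it, take the union of the corresponding cuts in the second coordinate, and continue.

For (ii), suppose intervals $I_1,\dots,I_{j-1}$ have been chosen. Assume inductively that, for each $S\subseteq[j-1]$, at most $N/r^{|S|}$ boxes have an endpoint interior to $I_i$ for every $i\in S$.

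Fix such an $S$ and put $\sigma=N/r^{|S|+1}$. These boxes have at most $2r\sigma$ endpoints in coordinate $j$. Sort them with multiplicity and cut at every $(\lfloor\sigma\rfloor+1)$-th one. This uses at most $2r$ cuts and leaves at most $\sigma$ endpoints in each open gap. Taking the union over all $S$ gives at most $2^jr$ cuts and extends the hypothesis to $[j]$. ∎

**Lemma 4.2.** Part (i) holds because no $e_j$ increases.

A split in coordinate $j$ changes only the $j$-th factor of $w$. The two new factors sum to at most $2+\lambda e_j$, which is at most $(1+1/\lambda)(1+\lambda e_j)$ when $e_j\ge1$. This proves (ii).

For (iii), let $u_B=z_Bw(B,C)/(1+\lambda e_j(B,C))$. Put $U=\sum_Bu_B$ and $V=\sum_Bu_B\,e_j(B,C)$, so that $V\ge U$ and $W(C)=U+\lambda V$. By the choice of the median,

$$
W(C')\le U+\lambda V/2\le\tfrac12(1+1/\lambda)(U+\lambda V).\qquad∎
$$

### A.2 Upper Bound in Theorem 5.1

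Put $\gamma=\max_{c\in\{0,\dots,d-1\}}\big(\varphi(c)-\beta c\big)\ge0$.

**Step 1: One round.** Consider a round in $C$ of *size* $s=|S|$. By Lemma 3.1, some $j^*\in S$ is active for every box of the instance that meets $C$, seen or not. In particular, $s\ge1$.

Cuts in other coordinates do not change $C_j$. So a box that is active in $j\in S$ at the start of the round is still active in $j$, in every piece it meets, when the turn of $j$ comes. Lemma 4.2 now gives three facts about the final pieces $C'$ of the round:

- (a) Every piece satisfies $W(C')\le\rho^sW(C)$.
- (b) Every seen box satisfies $\sum_{C'}w(B,C')\le(1+1/\lambda)^s\,w(B,C)$.
- (c) Every box of the instance satisfies $\sum_{C'}w(B,C')\le2^{s-1}(1+1/\lambda)\,w(B,C)$.

For (c), apply Lemma 4.2(ii) to $j^*$. By Lemma 4.2(i), each of the other $s-1$ coordinates at most doubles the total weight.

**Step 2: One task.** Let $C_0$ be a leaf just after grafting, and let $Q$ be its scaffold cell. Grouping the seen boxes by their active sets in $Q$ and using Lemma 4.1(ii),

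$$
W(C_0)\le\Lambda\sum_{S\subseteq[d]}r^{|S|}\cdot\frac K{r^{|S|}}=2^dK\Lambda .
$$

Consider a chain of successive rounds starting at $C_0$, with sizes $s_1,\dots,s_p$. Put $h=\sum_is_i$ and $s=\max_is_i$.

More than $L$ seen boxes meet the cell of the last round. Each also meets the cell of a round of size $s$, so each has $a(B)\ge s$. By (a), $Lr^s\le2^dK\Lambda\rho^{h-d}$. Since $\frac12\le\rho\le\frac23$, this gives

$$
\rho^{-h}\le4^dn\Lambda/r^s,\qquad\text{and hence}\qquad h\le H\ \text{ for some } H=O_d(\lambda).
$$

Thus the algorithm terminates, and it has zero error. Moreover, $(1+1/\lambda)^H=O_d(1)$, so $2^h=O_d(n\Lambda/r^s)$.

Because $p\ge h/s$, the factors in (c) along the chain multiply to at most

$$
O_d(2^{h-p})\le O_d\big(2^{h(1-1/s)}\big)\le O_d(\Lambda)\,n^{(1-\beta s)(1-1/s)}.
$$

The last exponent equals $\varphi(s-1)-\beta(s-1)$, which is at most $\gamma$. By induction on the tree of rounds, the total weight of a box grows by at most the largest such product. So there is $\Gamma=O_d(\Lambda n^\gamma)$, with $\Gamma\ge1$, such that every box of the instance satisfies

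$$
\sum_{\text{leaves }C\subseteq C_0\text{ after the task}}w(B,C)\le\Gamma\,w(B,C_0).\tag{1}
$$

**Step 3: All tasks.** Let $\mathcal P_t$ be the common refinement of the first $t$ scaffolds. Fix a cell $Q$ of the final refinement, and let $Q_t\in\mathcal P_t$ be the cell containing it.

Just after the grafting in task $t$, the leaves in $Q_t$ are the nonempty sets $C\cap Q_t$, where $C$ ranges over the previous leaves in $Q_{t-1}$. Passing to these sets increases neither the number of leaves nor any weight. By (1) and induction on $t$, every box has total weight at most $\Lambda\Gamma^{t-1}$ over them.

Suppose a round takes place in $Q_t$ during task $t$. Then at least two seen boxes meet $Q_t$, so each of them has an active coordinate. By Lemma 4.1(ii), there are at most $dK/r$ such boxes.

Group the rounds of task $t$ by their position in their chain. There are at most $H$ groups. By (b), the seen boxes have total weight $O_d\big((K/r)\Lambda\Gamma^{t-1}\big)$ over the cells of one group, while each of these cells carries weight more than $L$. A round adds fewer than $2^d$ leaves. So task $t$ adds $O_d\big(H(n/r)\Lambda\Gamma^{t-1}\big)$ leaves in $Q_t$.

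Summing over $t$ and using $r\le n$, the cell $Q$ contains $O_{d,b}\big(H(n/r)\Lambda\Gamma^{b-1}\big)$ final leaves. By Lemma 4.1(i), there are at most $(1+b2^dr)^d$ cells $Q$. The final size is therefore

$$
O_{d,b}\big(n^{1+(d-1)\beta+(b-1)\gamma}\,\lambda^{db+1}\big).
$$

**Step 4: Choice of $\beta$.** For $b=1$, take $\beta=0$. For $b\ge2$, put $c=\lfloor(d-1)/(b-1)\rfloor$ and write $d-1=\sum_{t<b}c_t$ with every $c_t\in\{c,c+1\}$. Take $\beta=\varphi(c+1)-\varphi(c)$.

By concavity, both $c$ and $c+1$ maximise $\varphi(x)-\beta x$ over the nonnegative integers. Hence $\gamma=\varphi(c_t)-\beta c_t$ for every $t$, and

$$
1+(d-1)\beta+(b-1)\gamma=1+\sum_{t<b}\varphi(c_t)\le E(d,b).\qquad∎
$$

### A.3 Upper Bound in Theorem 5.2

**Step 1: Accuracy.** Consider the $t$-th batch of an epoch. The binary expansion of $t$ partitions the processed classes into blocks of distinct levels, and the scaffold of each block has been grafted. In any scaffold cell $Q$, a block of level $i$ has at most $\binom d2N/r^2\le2^{-i/2}L/32$ boxes with two or more active coordinates. Summing over $i$ gives fewer than $L/4$ such boxes.

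A box meeting $Q$ with no active coordinate contains $Q$, and is then the only box that meets $Q$. Every list therefore has length at most $\lfloor L/4\rfloor+\lceil L/2\rceil+\lfloor L/4\rfloor\le L$. Only unlisted buffered classes incur error, and they form at most an $\varepsilon$ fraction of the seen classes.

**Step 2: Total width.** Suppose epoch $e$ has $b_e\ge1$ batches, and put $n_e=2^e/L$. Then $n_e>1/8$. Each batch after the first has more than $\max\{L/4,\varepsilon2^e\}$ classes, and together these batches have fewer than $2^e$. Hence

$$
b_e\le\min\{b,\ 1+4n_e,\ 1+1/\varepsilon\}\le12\min\{b^*,n_e\}.
$$

The blocks of level $i$ in this epoch are disjoint, and there are at most $b_e2^{-i}$ of them. By Cauchy–Schwarz, the values of $r$ used in the epoch sum to at most

$$
b_e+4d\sum_{i\ge0}2^{i/4}\sqrt{b_e2^{-i}\cdot2n_e}=O_d\big(\sqrt{b^*n_e}\big).
$$

The sum over epochs is geometric. By Lemma 4.1(i), the common refinement of all scaffolds has width $g=O_d(\sqrt{nb^*})$.

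**Step 3: Slab cuts do not multiply.** We claim that the following holds in every current scaffold cell $Q$.

- The leaves in $Q$ arise by cutting all of $Q$ with parallel hyperplanes.
- Each of these hyperplanes passes through an interior endpoint of a slab of $Q$.
- At least $L/4$ slabs of $Q$ lie between any two consecutive hyperplanes.

A slab cut preserves the claim. All slabs of $Q$ share one direction, so the new cut is parallel to the old ones and spans $Q$. It leaves at least $\lfloor(\lceil L/2\rceil+1)/2\rfloor\ge L/4$ slabs on each side within the leaf.

Grafting replaces $Q$ by subcells $Q'$. If one of the hyperplanes crosses the interior of $Q'$, then its slab is also a slab of $Q'$. So is every slab lying between two such hyperplanes. Thus grafting preserves the claim too.

**Step 4: Counting.** By Step 3, a final cell $Q$ contains at most $2+4\cdot\#\{\text{slabs of }Q\}/L$ leaves. A box is a slab only of cells met by one of its $2d$ bounding hyperplanes. The number of leaves is therefore at most

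$$
2(g+1)^d+8dn\,(g+1)^{d-1}.
$$

Since $1\le b^*\le n$, this is $O_d\big(n(nb^*)^{(d-1)/2}\big)$. ∎

### A.4 Lower Bounds in Theorems 5.1 and 5.2

Both bounds follow from one construction.

**Proposition A.1.** *For every $d$ there is $\alpha=\alpha(d)\in(0,1)$ with the following property. Let $k\ge0$, and let $c_1,\dots,c_k$ be positive integers with $\sum_ic_i\le d-1$. Let $m,q$ be positive integers, where either $m=1$ or every $c_i=1$. Suppose that $\varepsilon(k+1)m\le\alpha$ and $L\le\alpha q$.*

*If a learner is $\varepsilon$-accurate on all tree-separable instances with $(k+1)m$ tasks of $q$ classes each, then on one of them its expected size is*

$$
\Omega_d\Big(m^{k+1}\,(q/L)^{1+\sum_i\varphi(c_i)}\Big).
$$

*Proof.* **Step 1: Evenly spread sites.** Let $p_j$ be the $j$-th prime and put $\kappa=\prod_{j\le d}(2p_j)^{-1}$. For an integer $u=\sum_eu_ep_j^e$ written in base $p_j$, let $h_j(u)=\sum_eu_ep_j^{-e-1}$. Let $M\ge p_dq$ be a multiple of $q!$, which we will take large. A *slot* of an interval is one of its $M$ equal parts.

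For $A\subseteq[d]$ and $0\le u<q$, *site $u$* is the product of slots in $[0,1)^A$ that contains $(h_j(u))_{j\in A}$. Distinct sites use distinct slots in every coordinate, since their values of $h_j$ differ by at least $1/(p_jq)$. We claim that

$$
\text{a box of volume }v\text{ in }[0,1)^A\text{ contains at least }\kappa qv-1\text{ whole sites.}\tag{2}
$$

An interval of length $\ell$ contains a $p_j$-adic interval of length $p_j^{-e_j}\ge\ell/(2p_j)$. So the box contains a product of such intervals, of volume $1/D\ge\kappa v$. If $D>q$, then (2) is trivial. Otherwise every $p_j^{e_j}$ divides $M$, so these intervals are unions of slots. Membership of $h_j(u)$ in its interval fixes $u$ modulo $p_j^{e_j}$. By the Chinese remainder theorem, the product contains at least $\lfloor q/D\rfloor$ sites, which proves (2).

**Step 2: A random instance.** Each coordinate is either *live*, with a current interval $I_j$, or *retired*, with a fixed law $\nu_j$. Initially the first $1+\sum_ic_i$ coordinates are live with $I_j=[0,1)$. The rest are retired with $\nu_j$ uniform on $[0,1)$. Put $J_0=1$ and $c_{k+1}=0$.

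In phase $i=1,\dots,k+1$, let $A_i$ consist of $J_{i-1}$ and the next $c_i$ unused live coordinates. The phase has $m$ tasks, each generated as follows.

1. Present $q$ classes with independent coordinates. In the coordinates of $A_i$, class $u$ is uniform on site $u$, rescaled to $\prod_{j\in A_i}I_j$. In every other live coordinate it is uniform on $I_j$. In a retired coordinate it has law $\nu_j$. Its box is the product of the intervals that support these laws.
2. Replace every live $I_j$ by an independent, uniformly random slot of $I_j$.

Write $I_j^{i,s}$ for the interval used in item 1 of task $s$ of phase $i$. At the end of phase $i\le k$, draw $J_i$ uniformly from $A_i$ and retire the other coordinates of $A_i$. At the end of phase $k+1$, retire its single coordinate. A coordinate retired in phase $i$ receives the law

$$
\nu_j=\frac1m\sum_{s=1}^m\mathrm{Unif}\big(I_j^{i,s}\big).
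$$

Call the instance *valid* if item 2 never picks, in a coordinate of $A_i$, a slot that a site used in item 1. The probability $\zeta$ of an invalid instance tends to $0$ as $M\to\infty$.

A valid instance is tree-separable. Indeed, the classes of a task in phase $i$ occupy distinct slots of coordinate $J_i$ (of $J_k$, in the last phase), and all later classes lie in one further slot. Splits in that coordinate isolate each class of the task, and we recurse on the later classes.

If the learner is undefined on some invalid input, let it keep its current tree. Averaged over the random instance, its mean error on any one task, just after that task, is at most $\varepsilon(k+1)m+\zeta\le\alpha+\zeta$.

**Step 3: A probe point.** Draw $s_1,\dots,s_{k+1}$ independently and uniformly from $[m]$. Draw a point $Z$ with independent coordinates as follows. If $j$ retires in phase $i$, then $Z_j$ is uniform on $I_j^{i,s_i}$. If $j$ is retired initially, then $Z_j$ is uniform on $[0,1)$. Either $m=1$ or one coordinate retires per phase, so given the instance, $Z$ has law $\nu=\bigotimes_j\nu_j$.

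Let $\mathcal H_i$ consist of $s_i$, the learner's coins, and all random choices of the construction made before task $s_i$ of phase $i$. It determines the tree just after that task. We use the following fact.

> $(\ast)$ Given $\mathcal H_i$, $s_1,\dots,s_{i-1}$ and (if $i\le k$) $J_i$, the coordinates of $Z$ are independent. A coordinate $j$ that is live in phase $i$ is uniform on $I_j^{i,s_i}$. A coordinate retired in phase $i'<i$ is uniform on $I_j^{i',s_{i'}}$.

To see this, condition also on all later $J$'s and $s$'s. A live $Z_j$ is then a uniform point of an interval obtained from $I_j^{i,s_i}$ by a fixed number of random slot choices. Such a point is uniform on $I_j^{i,s_i}$, and different coordinates use independent choices.

Let $C^i$ be the leaf containing $Z$ just after task $s_i$ of phase $i$. For $j\in A_i$, let $\ell_j=|C^i_j\cap I_j^{i,s_i}|\,/\,|I_j^{i,s_i}|$ be its relative side length. Put $\delta=4L/(\kappa q)\le4\alpha/\kappa$, and take $\alpha$ small enough that $\delta\le1$.

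**Step 4: The leaf is small.** Call phase $i$ *large* if $\prod_{j\in A_i}\ell_j>\delta$.

Average $(\ast)$ over $s_1,\dots,s_{i-1}$ and $J_i$. Given $\mathcal H_i$, the point $Z$ then has the product law $\mu$ that equals $\nu_j$ on retired coordinates and is uniform on $I_j^{i,s_i}$ on live ones. Outside $A_i$, every class of the task has the same marginal $\mu'$ as $\mu$.

Take a leaf $C$ whose relative volume in the coordinates of $A_i$ is $v>\delta$. Let $\mu'(C)$ be the $\mu'$-mass of its projection on the other coordinates, so that $\mu(C)=v\mu'(C)$. By (2), the projection of $C$ on $A_i$ contains at least $\kappa qv-1-L\ge\kappa qv/2$ whole sites of unlisted classes. Each of these classes gives $C$ the mass $\mu'(C)$. So $C$ contributes at least $\kappa\mu(C)/2$ to the mean error on the task. Summing over such leaves,

$$
\Pr[\text{phase }i\text{ is large}]\le2(\alpha+\zeta)/\kappa.\tag{3}
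$$

**Step 5: The short sides are retired.** For $i\le k$, say that phase $i$ *matches* if $J_i$ is the first coordinate of $A_i$ with the largest $\ell_j$.

The choice $J_i$ is independent of $(\mathcal H_i,s_1,\dots,s_{i-1})$, and the law in $(\ast)$ does not depend on $J_i$. So $J_i$ remains uniform on $A_i$ given $(\mathcal H_i,s_1,\dots,s_{i-1},Z)$. These data determine the lengths $\ell_j$ and all earlier matches. Therefore

$$
\Pr[\text{phases }1,\dots,k\text{ all match}]=\prod_{i\le k}\frac1{c_i+1}\ge2^{-(d-1)}.\tag{4}
$$

Suppose phase $i\le k$ matches and is not large. Removing the largest of $c_i+1$ factors whose product is at most $\delta$ leaves a product of at most $\delta^{\varphi(c_i)}$. So the lengths $\ell_j$ of the retiring coordinates have product at most $\delta^{\varphi(c_i)}$. If phase $k+1$ is not large, its single coordinate has $\ell_j\le\delta$.

**Step 6: From lengths to mass.** If $m=1$, then $\nu_j(C^i_j)=\ell_j$ for every coordinate $j$ retiring in phase $i$.

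If $m>1$, exactly one coordinate $j$ retires in phase $i$. Say that the phase *leaks* if $\ell_j\le\sqrt\delta$ and one of the following holds:

- $C^i_j$ is not contained in $I_j^{i,s_i}$;
- $C^i_j$ meets the slot that replaces $I_j^{i,s_i}$.

In the first case, $Z_j$ is within relative distance $\sqrt\delta$ of an end of $I_j^{i,s_i}$. For the second case, the replacing slot is independent of $C^i$ given $\mathcal H_i$ and the identity of $j$. Hence

$$
\Pr[\text{phase }i\text{ leaks}]\le3\sqrt\delta+2/M.\tag{5}
$$

If $\ell_j\le\sqrt\delta$ and the phase does not leak, then

$$
\nu_j(C_j^i)=\frac1m\sum_{s\le s_i}\ell_jM^{s-s_i}\le\frac{2\ell_j}m .
$$

**Step 7: Counting leaves.** Choose $\alpha$ small in terms of $d$, and then choose $M$ large. By (3)–(5), with probability at least $2^{-d}$ the instance is valid, phases $1,\dots,k$ all match, and no phase is large or leaks.

Since splits are permanent, the final leaf containing $Z$ lies inside every $C^i$. On this event its $\nu$-mass is therefore at most

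$$
\Delta=(2/m)^{k+1}\,\delta^{1+\sum_i\varphi(c_i)}.
$$

For a fixed instance and a final tree with $N$ leaves, $Z$ falls in a leaf of $\nu$-mass at most $\Delta$ with probability at most $N\Delta$. Thus $\mathbb E[N\,\mathbf 1_{\text{valid}}]\ge2^{-d}/\Delta$. Some valid instance then has expected size at least $2^{-d}/\Delta$, as claimed. ∎

**Completing Theorems 5.1 and 5.2.** Set $\varepsilon_d=\alpha/d$. Both lower bounds are trivial when $n$ is bounded in terms of $d$, so assume $n\ge2d/\alpha$.

For Theorem 5.1, take the nonzero entries $c_1,\dots,c_k$ of a maximiser in the definition of $E(d,b)$. Then $k+1\le\min\{b,d\}$. Apply Proposition A.1 with $m=1$ and $q=\lfloor K/(k+1)\rfloor$ to obtain $\Omega_d(n^{E(d,b)})$.

For Theorem 5.2, take $k=d-1$, every $c_i=1$, and

$$
m=\max\{1,\lfloor\alpha b^*/(2d)\rfloor\},\qquad q=\lfloor K/(dm)\rfloor .
$$

Then $dm\le\max\{d,\alpha b^*/2\}$. It follows that $dm\le b$, that $\varepsilon dm\le\alpha$, and that $q/L\ge n/(2dm)\ge1/\alpha$. Also $m=\Theta_d(b^*)$. Proposition A.1 gives

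$$
\Omega_d\big(m^d(n/m)^{(d+1)/2}\big)=\Omega_d\big(n\,(nb^*)^{(d-1)/2}\big).\qquad∎
$$

### A.5 Proof of Theorem 5.4 (Random Order)

The error is zero by construction. Put $\theta=(8d+8)\ln L/L$. Choose $L_0\ge4d+2$ such that every $L\ge L_0$ satisfies

$$
(L+1)\big(\theta^{1+\eta}+L^{-3}\big)\le\tfrac12 .
$$

For fixed $\eta$, a polynomial in $d$ suffices.

Regard the root as born just after the first class arrives. Call the $L+1$ leaves produced by an expansion the *offspring* of the expanded leaf. Every leaf is then born meeting exactly one seen box. Let $u(C)$ be the number of unseen boxes that meet $C$ at its birth. The leaf is eventually expanded if and only if $u(C)\ge L$.

Suppose $u(C)\ge L$, and condition on the history up to the birth of $C$. The next $L$ boxes that meet $C$ are a uniformly random ordered sample, without replacement, from these $u(C)$ boxes.

Each of the $2d$ sides of an offspring is a side of $C$, an endpoint of the inherited box, or an endpoint of the box at some position in the sample. So every offspring has one of at most $(2L+3)^{2d}\le L^{4d}$ descriptions.

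Fix a description and condition on the at most $2d$ sample positions that it names. This determines a cell. Suppose the cell meets more than $\theta u(C)$ of the remaining boxes. It can be an offspring only if at most one of the other draws meets it. That has probability at most

$$
L(1-\theta)^{L-2d-1}\le Le^{-\theta L/2}=L^{-4d-3}.
$$

By a union bound, with probability at least $1-L^{-3}$ every offspring $C'$ has $u(C')\le\theta u(C)$. In all cases $u(C')\le u(C)$. Hence

$$
\mathbb E\sum_{C'}u(C')^{1+\eta}\le(L+1)\big(\theta^{1+\eta}+L^{-3}\big)\,u(C)^{1+\eta}\le\tfrac12\,u(C)^{1+\eta}.
$$

Summing over generations gives $\mathbb E\sum_Cu(C)^{1+\eta}\le2K^{1+\eta}$. Each expansion contributes at least $L^{1+\eta}$ to this sum and adds $L$ leaves. The expected number of leaves is therefore at most $1+2K^{1+\eta}L^{-\eta}$. ∎

### A.6 Proof of Corollary 5.5 (Stationary Streams)

We may assume $n\ge2d/\alpha$. Take $m$ and $q$ as in the proof of Theorem 5.2 with $b^*=n$, and put $b=dm$. By Proposition A.1, any learner that is $(\alpha/b)$-accurate on instances with $b$ tasks of $q$ classes needs $\Omega_d(n^d)$ expected leaves on one of them. We build such a learner from the given i.i.d. learner.

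Let $\varepsilon'=\alpha/(b(b+1))$, $a_1=1/2$ and $T_0=0$. Recursively choose $T_t>T_{t-1}$ with $\xi(T_t)\le\varepsilon'a_t$, and put

$$
a_{t+1}=\min\{a_t/4,\ \varepsilon'/(2T_t)\}.
$$

Given an instance, form the mixture that gives task $t\ge2$ probability $a_t$ and task $1$ the remainder, which is at least $a_1$. Classes within a task are equally likely.

The new learner draws the task index of every sample in advance. On receiving task $t$, it generates samples $T_{t-1}+1,\dots,T_t$ and feeds them to the i.i.d. learner. If it needs a sample from an unseen task, it keeps its current tree forever. This happens with probability at most

$$
\sum_tT_t\sum_{t'>t}a_{t'}\le b\varepsilon' .
$$

Otherwise it agrees with the i.i.d. learner run on the mixture. At time $T_t$, that learner's expected mean error on any task $t'\le t$ is at most $\xi(T_t)/a_{t'}\le\varepsilon'$. The new learner therefore has error at most $(b+1)\varepsilon'=\alpha/b$ after every task.

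Its tree is never larger than the i.i.d. learner's tree at time $T_b$, so the lower bound applies to that tree as well. ∎
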